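# Computing Kantorovich-Wasserstein Distances with Separable Integer Costs using Min-Plus Products

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact optimal transport between two histograms with $N^d$ bins, for fixed $d\ge2$, an arbitrary separable cost, and polynomially bounded integer data. This is a minimum cost flow problem on a $(d+1)$-partite graph with $dN^{d+1}$ arcs, and it can be solved in time $N^{d+1+o(1)}$. We prove that, for randomized algorithms, the exponent $d+1$ can be lowered if and only if it can be lowered for the min-plus product of an $N\times N$ matrix with an $N\times N^{d-1}$ matrix. For $d=2$, the problem is therefore subcubic equivalent to All-Pairs Shortest Paths (APSP).

As a consequence, an optimal plan can be found in time $O(N^{d+0.986})$ when each axis cost takes $N^{o(1)}$ values, and in time $O(N^{d+0.995})$ when the axis costs have bounded differences. Any truly subcubic algorithm for APSP, such as the one recently announced by Alman and Vassilevska Williams, gives an exponent below $d+1$ for all separable costs.

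## 1 Introduction

Images and many biomedical measurements are stored as histograms on regular grids. The Kantorovich-Wasserstein distance compares two histograms through the cheapest way of moving one onto the other. With $n=N^d$ bins, this is a linear program with $n^2$ variables. In many applications the ground cost is *separable*, that is, a sum of one term for each axis.

Two families of methods exploit separability: (i) Sinkhorn's algorithm, whose iterations become matrix products [1, 2], but which solves a regularized problem, and (ii) exact flow methods. Auricchio, Bassetti, Gualandi and Veneroni [3] showed that the exact problem is a minimum cost flow on a $(d+1)$-partite graph with $dN^{d+1}$ arcs. Almost-linear flow algorithms [4, 5] then give the running time $N^{d+1+o(1)}$, as observed in [6]. Particular costs, such as the $\ell_1$ norm, admit smaller networks [7], but we know of no better bound for a general separable cost.

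The graph of [3] is larger than the input by a factor of order $N$, because it repeats each cost matrix $N^{d-1}$ times. Matrix products benefit from this repetition, while flow algorithms ignore it.

In this paper, we show that the exact problem benefits from it too. Checking a dual solution takes $d$ min-plus products. We prove that any polynomial saving on such a product yields a polynomial saving on the whole transport problem, and conversely. The resulting algorithm takes less time than writing down the graph.

The difficulty is the number of checks. If each check saves a factor $N^\varepsilon$, we can afford fewer than $N^\varepsilon$ of them, whereas the usual bounds for scaling and interior point methods involve at least about $\sqrt n$ passes over the arcs. Our method needs only a small power of $N$ passes. Between passes, it reads a small, adaptively chosen fraction of the arcs directly.

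Our approach belongs to the family of column generation methods, which are used in practice for transport on grids [8, 9]. It borrows several ideas:

- constraint sampling, from Clarkson [10], and light arcs, from Karger, Klein and Tarjan [11];
- averaging the duals of sampled subproblems, as in Assadi [12];
- bounded artificial variables, from stabilized column generation [13];
- incremental interior point methods [14, 15].

The new ingredient is an invariant that limits the number of passes and the number of arcs read at the same time. The closest result in spirit is [16], which reduces *approximate* transport on a complete bipartite graph to closest pair computations. Our converse follows the scheme of [17].

The paper is organized as follows. Section 2 recalls the flow formulation. Section 3 presents the algorithm and our main result, Theorem 1. Section 4 gives the converse and the explicit running times, and Section 5 discusses what remains open. The complete proofs of the two theorems are in the Additional Material.

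## 2 Separable Optimal Transport: an Overview

Fix $d\ge2$. Let $\mu,\nu:[N]^d\to\mathbb Z_{\ge0}$ have the same total mass $U\ge1$, and let
$$c(a,b)=\sum_{i=1}^d\Delta_i(a_i,b_i),$$
where the $\Delta_i$ are arbitrary $N\times N$ matrices with entries in $\{0,\dots,C\}$, $C\ge1$. **Problem $\mathrm{OT}_d$** asks for a transport plan from $\mu$ to $\nu$ of minimum cost, and we denote this cost by $\mathrm{OPT}$. If each $\Delta_i$ is the $p$-th power of a metric, then $(\mathrm{OPT}/U)^{1/p}$ is a Kantorovich-Wasserstein distance of order $p$. We may assume that $N$ is a power of two, by adding empty bins and repeating the last row and column of each $\Delta_i$.

The graph $(V,E)$ of [3] has layers $0,\dots,d$, each a copy of $[N]^d$. An arc $e$ joins $a$ in layer $i-1$ to $b$ in layer $i$ whenever $a$ and $b$ agree outside coordinate $i$, and it costs $c_e=\Delta_i(a_i,b_i)$. There are $m=dN^{d+1}$ arcs. The demand $\beta$ is $-\mu$ on layer $0$, $\nu$ on layer $d$, and zero elsewhere. The minimum cost of a flow equals $\mathrm{OPT}$, and decomposing an optimal flow into paths gives an optimal plan [3].

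For a potential $y\in\mathbb R^V$ and an arc $e=(u,v)$, we set
$$(\nabla y)_e=y_v-y_u,\qquad s_e(y)=c_e-(\nabla y)_e .$$
The arc is *violated* if $s_e(y)<0$. If $y$ violates no arc, then $\langle\beta,y\rangle\le\mathrm{OPT}$.

Suppose that $X\subseteq E$ carries a feasible flow. Then the optimum $\mathrm{OPT}(X)$ on $X$ is an integer, and there is a potential $y^*$ with
$$s_e(y^*)\ge0\ \ (e\in X),\qquad \langle\beta,y^*\rangle=\mathrm{OPT}(X),\qquad \|y^*\|_\infty\le Y:=|V|C. \tag{1}$$
It is given by shortest path distances in an optimal residual graph.

The arcs split into $dN^{d-1}$ complete bipartite $N\times N$ graphs, which we call *lines*. For a power of two $k\le N$, cut the tails and the heads of each line into intervals of length $k$. The arcs from one interval to another form a *$k$-block*. There are $m/k^2$ such blocks.

**Problem $\mathrm{MP}_d$** asks for the min-plus product $(A\star Q)_{aj}=\min_b(A_{ab}+Q_{bj})$, where $A$ is $N\times N$ and $Q$ is $N\times N^{d-1}$. Problem $\mathrm{MP}_2$ is equivalent to APSP (see [17]).

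We say that one of these problems *has saving $\varepsilon$* if it can be solved with high probability in time $N^{d+1-\varepsilon+o(1)}$, on a word RAM, whenever the data are integers bounded by a polynomial in $N$. The number $\varepsilon$ must not depend on the polynomial.

## 3 Solution on Sparse Subgraphs

Fix $0<\varepsilon\le1$, let $N$ be large, and define
$$\rho(\varepsilon)=\frac{\varepsilon^2}{(1+2\varepsilon)(3+4\varepsilon)},\qquad R=N^{\rho(\varepsilon)},\qquad L=\lceil\log^2m\rceil .$$
Let $B$ be $R^{2+1/\varepsilon}$ rounded up to a power of two, and set
$$M=L^4m/R,\qquad \theta=4000LB^2,\qquad T=64B\theta .$$

At the start, we sample each arc independently with probability $1/R$. Let $H$ consist of the sampled arcs and the $O(n)$ arcs used by the north-west corner plan. Thus $H$ carries a feasible flow.

The algorithm runs in *epochs*. An epoch receives a number $\lambda>0$ and a potential $y$ whose slacks $r_e=s_e(y)$ are all positive. An arc $e$ is *light* if, for some power of two $t>r_e$, its ends are not joined by an undirected path of arcs $h\in H$ that lie in the $B$-block of $e$ and have $r_h<t$. Negative powers of two are allowed here.

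Each epoch builds a fresh *working network* on $V\cup\{o\}$, where $o$ is a new node. It has three kinds of arcs, each with a price $p$:

- *loaded arcs* $e\in E$, with price $r_e$;
- for each $e\in H$, a *guard* $\bar e$, which is the reverse of $e$, with price $\theta r_e$;
- for each $v\in V$, two *box arcs* $(o,v)$ and $(v,o)$, with price $\tau$.

A guard may be *retired*, after which its flow is frozen. All other arcs of the network are *active*. For a displacement $z$ with $z_o=0$, write $\sigma_e(z)=p_e-(\nabla z)_e$. On a loaded arc, $\sigma_e(z)=s_e(y+z)$.

We maintain a positive flow $x$ and decrease the functional
$$\Phi(x)=\sum_{e\text{ active}}\varphi(p_ex_e/\lambda),\qquad \varphi(\xi)=\xi-1-\ln\xi\ge0 .$$
Let $\tau_{\max}$ be $Y+\|y\|_\infty$ rounded up to a power of two. The epoch proceeds as follows.

1. Let $\tau$ be $\min(1,\lambda/U)$ rounded down to a power of two. Route the demand through the box arcs, load $H$ and the light arcs, and create the guards.
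2. Repeat the following *round*.
   - **Center.** Decrease $\Phi$ by pushing flow around cycles. When the flow of a guard $\bar e$ is found to be at least $\lambda/(24r_e)$, retire the guard and load the whole $B$-block of $e$. Finish with a displacement $z$ such that
   $$\tfrac12\lambda\le x_e\,\sigma_e(z)\le\tfrac32\lambda\qquad\text{for every active }e. \tag{2}$$
   - **Enlarge.** If $\tau<\tau_{\max}$ and $\langle\beta,z\rangle\le16\lambda M$, double $\tau$.
   - **Price.** Find the arcs violated by $y+z$, using min-plus products, and load them.
3. Stop after $T$ rounds that began with $\tau=\tau_{\max}$, and let $\bar z$ be the average of their displacements. Pass $y^+=y+\frac78\bar z$ and $\lambda/2$ to the next epoch.

Once $8\lambda M<1$, we solve the flow problem exactly on the arcs that were loaded in any epoch.

We can now state our main result.

**Theorem 1.** *Let $d\ge2$ and $0<\varepsilon\le1$. If $\mathrm{MP}_d$ has saving $\varepsilon$, then $\mathrm{OT}_d$ has saving $\rho(\varepsilon)\ge\varepsilon^2/21$. The only products used have as left factor a positive integer multiple of a contiguous square submatrix of some $\Delta_i$, of order $N^{\Omega(1)}$.*

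*Proof (outline; the full proof is in the Additional Material).* If an arc is not loaded, then its ends are joined by a short path of guarded arcs. Hence it can be violated by at most $4B\theta r_e$. It is violated in at most one round, since it is then loaded. The average of $T$ rounds is therefore nearly feasible, and $y^+$ is strictly feasible.

Retiring a guard releases $\Omega(\theta)$ units of $\Phi$, and only $O(ML)$ units are ever added. So few blocks are loaded in full.

The guards are not valid constraints, and they could keep us away from an optimal potential $y^*$. This is prevented by the invariant
$$\langle\beta,y^*-y\rangle\le8\lambda M,\qquad \sum_{e\in H}\frac{s_e(y^*)}{s_e(y)}\le12M. \tag{3}$$
The second inequality bounds the total resistance of the guards, and (2) restores both inequalities for the next epoch. ∎

**Unbalanced histograms.** If $\mu$ has more mass than $\nu$, add a node to layer $d$ that absorbs the surplus through arcs of cost zero from layer $0$. Put these $n$ arcs in $H$, and regard each of them as a block. The proof is otherwise unchanged.

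## 4 Complexity Results

In this section, we show that the hypothesis of Theorem 1 is necessary, and we apply the theorem to three classes of costs.

**The converse reduction.** Computing only the optimal value is already as hard as a min-plus product.

**Theorem 2.** *Let $d\ge2$ and $0<\varepsilon\le1$. If computing the optimal value of $\mathrm{OT}_d$ has saving $\varepsilon$, then $\mathrm{MP}_d$ has saving $\varepsilon/(d+2)$. Hence $\mathrm{OT}_d$ has a positive saving if and only if $\mathrm{MP}_d$ does.*

**Results from fast matrix multiplication.** We use the bound $\omega<2.372$ on the matrix multiplication exponent [18]. Neither case below requires convexity of the cost.

**Corollary 3.** *For polynomially bounded integer data, $\mathrm{OT}_d$ can be solved with high probability*

*(a) in time $O(N^{d+0.986})$, if each $\Delta_i$ takes $N^{o(1)}$ distinct values;*

*(b) in time $O(N^{d+0.995})$, if $|\Delta_i(a,b+1)-\Delta_i(a,b)|=O(1)$ for all $i,a,b$.*

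*Proof.* A rectangular product splits into square ones, so consider $k\times k$ matrices.

(a) We use the bucketing idea of [19]. Sort each column of $Q$ into $g$ buckets of about $k/g$ entries. Fix a value of $A$. Then $g$ Boolean products find, for every $(a,j)$, the first bucket containing an index $b$ where $A_{ab}$ has that value, and we scan this bucket. The total time is $k^{o(1)}(gk^\omega+k^3/g)$. The best $g$ gives saving $(3-\omega)/2>0.314$, and $\rho(0.314)>0.014$.

(b) Chi, Duan, Xie and Zhang [20] compute a min-plus product in time $k^{(3+\omega)/2+o(1)}$ when one factor is an arbitrary integer matrix and the other has entries $O(k)$ and monotone rows or columns. A matrix $A$ with bounded differences takes this form after adding suitable constants to its rows and columns.

To compute $(\kappa A)\star Q$, write $Q=\kappa Q'+Q''$ with $0\le Q''<\kappa$, and sort each column into $g$ buckets according to $Q''$. Compute $A\star Q'$ restricted to each bucket, and scan the first bucket that attains the minimum. The time is $O(gk^{3-0.314}+k^3/g)$. This gives saving $0.157$, and $\rho(0.157)>0.005$. ∎

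**Results for arbitrary separable costs.** Splitting $\mathrm{MP}_d$ into square products also gives the following consequence of Theorem 1.

**Corollary 4.** *If APSP on $k$ nodes with polynomially bounded integer weights can be solved in time $O(k^{3-\varepsilon})$, then $\mathrm{OT}_d$ has saving $\rho(\varepsilon)$ for every fixed $d\ge2$.*

Such an APSP algorithm has been announced in [21]. We have not checked that result, and none of our proofs depends on it.

## 5 Conclusions

For separable costs and polynomially bounded integer data, exact optimal transport admits a polynomial speed-up over the size of the $(d+1)$-partite graph precisely when the corresponding min-plus product does. Fast matrix multiplication provides this speed-up for costs with few values or bounded differences.

The result is theoretical: the savings are small, and the algorithm relies on data structures that are not practical at present. We do not know whether $\mathrm{OT}_d$ and $\mathrm{MP}_d$ have the same exponent, or whether the reduction can be made deterministic.

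## Additional Material

Throughout, *polynomial* means $m^{O(1)}$. Since $N$ is large, every quantity of order $\log m$ is at most $L$.

### A. Known results

We use three tools on graphs with at most $M$ nodes and arcs. Their data are polynomially bounded, and lengths are at least inverse polynomial. A single factor $\gamma=m^{o(1)}$, $\gamma\ge1$, serves for the first two tools, and we set $q=1/(16\gamma^2)$.

**(T1) Dynamic minimum ratio cycles** [15, Section 3]. There is a deterministic data structure for a graph whose arcs have a length $\ell_e$, a gradient $g_e$ and a flow. Arcs can be inserted and deleted. An operation *Step* does one of two things.

- It certifies that $\langle g,\chi\rangle\ge-\gamma q\sum_e\ell_e|\chi_e|$ for every signed circulation $\chi$.
- It adds to the flow a circulation $\chi$ with $\langle g,\chi\rangle=-q^2/10$ and $\sum_e\ell_e|\chi_e|\le q/10$. It then reports some arcs with their flows, including every arc whose flow has moved by more than $q/(10\ell_e)$ since it was inserted or last reported.

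Over $t$ operations, the time and the number of reports are $(M+t)m^{o(1)}$.

**(T2) Dynamic spanners** [22]. Under adaptive insertions and deletions, one can maintain a subgraph with $|V|m^{o(1)}$ arcs in which the ends of every arc $e$ are joined by an undirected path of length at most $\gamma\ell_e$. The amortized update time is $m^{o(1)}$, and the guarantees hold with high probability. Here we apply the unweighted result to each dyadic class of lengths, with one representative for parallel arcs.

**(T3) Static problems.** With integer data, a feasible system of difference constraints can be solved in near-linear time [23], and a minimum cost flow can be found in almost-linear time [5].

### B. Sampling and pricing

**Lemma 5.** *With high probability, $|H|=O(m/R)$ and the following holds for $K\in\{B,N\}$. For every $K$-block and every potential on its nodes, if no arc of $H$ in the block is violated, then at most $RKL$ arcs of the block are violated.*

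*Proof.* The size bound follows from Chernoff's inequality. The $K^2$ hyperplanes $s_e=0$ cut $\mathbb R^{2K}$ into $e^{O(K\log K)}$ faces, and the set of violated arcs is constant on each face. The sample misses a given set of more than $RKL$ arcs with probability at most $e^{-KL}$. A union bound over faces and blocks concludes the proof. ∎

We assume this event from now on. It covers all potentials, including those that depend on $H$.

**Lemma 6.** *Let $k\le K\le N$ be powers of two with $k=N^{\Omega(1)}$. Give each $K$-block its own polynomially bounded potential, all with a common polynomial denominator. If $t$ arcs are violated in total, they can be listed in time $m^{o(1)}(m/k^\varepsilon+tk)$.*

*Proof.* Clear denominators. Fix an axis and a pair of intervals of length $k$. The corresponding $k$-blocks of the $N^{d-1}$ lines share one cost matrix. Multiply it by the matrix whose columns are their negated head potentials, taking $k^{d-1}$ columns at a time.

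In total there are $d(N/k)^{d+1}$ products, each taking time $k^{d+1-\varepsilon+o(1)}$. They show which tails have a violated arc in which $k$-block. For each such pair we scan the $k$ arcs. ∎

### C. Centering

In Sections C and D we consider one epoch, under three assumptions that are verified in Section E:

- $\|y\|_\infty$, $\lambda$, $1/\lambda$ and $1/\min_er_e$ are polynomial;
- the entries of $y$ have a common polynomial denominator;
- $\mathrm{OPT}-\langle\beta,y\rangle\le8\lambda M$.

**Lemma 7.** *There are at most $L^3m/R$ light arcs, and they can be listed in time $m^{1+o(1)}/R$.*

*Proof.* Only $O(\log m)$ values of $t$ matter. For each $t$ and each $B$-block, label with integers below $2B$ the connected components formed by the arcs $h\in H$ of the block with $r_h<t$.

Choose a bit position and a bit value. In each block, lower $y$ by $t$ on the nodes whose label has that value in that position. The violated arcs are exactly those with $r_e<t$ whose tail was lowered and whose head was not. They are all light, none belongs to $H$, and every light arc appears for some choice.

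There are at most $L^2$ choices in all. By Lemma 5, each gives at most $mRL/B\le Lm/R$ arcs. We list them by Lemma 6 with $k=\Theta(R^{1/\varepsilon})$, for which $kR/B=O(1/R)$. ∎

We now specify the centering step. Put
$$\delta=\lambda/\max\{4m^2\tau_{\max},\ \theta\max_er_e\}.$$
Every arc is created with flow $\delta$. In addition, $(o,v)$ carries $\max(\beta_v,0)$ and $(v,o)$ carries $\max(-\beta_v,0)$. At creation, $p_ex_e/\lambda$ lies between an inverse polynomial and $2$, so the arc adds at most $L$ to $\Phi$.

We keep the active arcs in (T1) and (T2). An arc inserted with flow $\tilde x_e$ receives
$$\ell_e=1/\tilde x_e,\qquad g_e=p_e/\lambda-1/\tilde x_e .$$
When an arc is reported, or its price changes, we delete it. If it is a guard $\bar e$ with flow at least $\lambda/(24r_e)$, we retire it. Otherwise we raise its flow to $\delta$ if it is smaller, and insert the arc again. Raising does not increase $\Phi$, because $p_e\delta\le\lambda$ and $\varphi$ decreases on $(0,1]$. Centering consists of calling Step until it returns a certificate.

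Before each Step we have $|x_e-\tilde x_e|\le q\tilde x_e/10$, and the Step moves $x_e$ by at most $q\tilde x_e/10$. Hence flows stay positive, and every guard, active or retired, satisfies
$$x_{\bar e}\le\lambda/(12r_e). \tag{4}$$

**Lemma 8.** *A Step that changes the flow lowers $\Phi$ by at least $q^2/25$. After a certificate, a displacement satisfying (2) can be computed in time $nm^{o(1)}$.*

*Proof.* The gradient of $\Phi$ differs from $g_e$ by at most $q\ell_e/5$, and $|\chi_e|/x_e\le2\ell_e|\chi_e|$. Since $-\ln(1+u)\le-u+u^2$ for $|u|\le\frac12$, the change in $\Phi$ is at most
$$-\frac{q^2}{10}+\frac q5\cdot\frac q{10}+4\Big(\frac q{10}\Big)^2=-\frac{q^2}{25}.$$

After a certificate, consider the difference constraints
$$|(\nabla z)_e-\lambda g_e|\le\lambda\gamma q\ell_e\qquad(e\text{ in the spanner}).$$
They are feasible, since a negative cycle would contradict the certificate. Round their bounds outwards to multiples of an inverse polynomial power of two that is at most $\lambda\gamma q\min_e\ell_e$. Solve them by (T3), and normalize so that $z_o=0$. The error $\eta_e=g_e-(\nabla z)_e/\lambda$ then satisfies $|\eta_e|\le2\gamma q\ell_e$ on the spanner.

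Any other active arc $e$ closes a cycle $\chi$ with a spanner path of length at most $\gamma\ell_e$. We have $\langle\eta,\chi\rangle=\langle g,\chi\rangle$, so the certificate, applied to $\pm\chi$, gives
$$|\eta_e|\le\gamma q(1+\gamma)\ell_e+2\gamma^2q\ell_e\le\ell_e/4 .$$
Finally, $\sigma_e(z)/\lambda=\ell_e+\eta_e$ and $|x_e\ell_e-1|\le q/10$. This proves (2). ∎

### D. Analysis of an epoch

**Lemma 9.** *The average $\bar z$ of the displacements of any $T$ rounds satisfies $s_e(y+\frac78\bar z)\ge r_e/16$ for all $e\in E$. The epoch has at most $LT$ rounds.*

*Proof.* By (2), $\sigma_e(z)>0$ on all active arcs. In particular, $y+z$ violates no loaded arc.

Suppose that $e$ is not loaded when $z$ is computed. Then $e$ is not light, and no guard of its block has been retired. Taking $t\in(r_e,2r_e]$, we find a path between the ends of $e$ with fewer than $2B$ arcs $h\in H$, all in that block and all with $r_h<2r_e$. Both $h$ and $\bar h$ are active, so $|(\nabla z)_h|\le\theta r_h$. Therefore $s_e(y+z)\ge-4B\theta r_e$.

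Each arc is violated in at most one round. Hence $s_e(y+\bar z)\ge-4B\theta r_e/T=-r_e/16$, and
$$s_e(y+\tfrac78\bar z)=\tfrac18r_e+\tfrac78s_e(y+\bar z)\ge r_e/16 .$$

If $T$ rounds all had $\langle\beta,z\rangle>16\lambda M$, the feasible potential $y+\frac78\bar z$ would have value above $\langle\beta,y\rangle+14\lambda M>\mathrm{OPT}$, which is impossible. So each of the at most $L$ values of $\tau$ lasts at most $T$ rounds. ∎

Call the epoch *regular* as long as it has created at most $M$ arcs and made at most $m^2$ insertions. Each insertion adds at most $\delta$ of artificial flow, and Steps add circulations. So, while the epoch is regular,
$$\Big|\langle\beta,\zeta\rangle-\sum_ex_e(\nabla\zeta)_e\Big|\le\lambda\qquad\text{if }\zeta_o=0\text{ and }\|\zeta\|_\infty\le2\tau_{\max}, \tag{5}$$
where the sum includes the retired guards. Note that (2), applied to the box arcs, gives $\|z\|_\infty\le\tau$.

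**Lemma 10.** *The epoch stays regular and takes time $m^{1+o(1)}/R$.*

*Proof.* Consider the run up to a first failure of regularity, if there is one.

We first bound the effect of doubling $\tau$. At that moment, (2) gives $x_e(\nabla z)_e\ge p_ex_e-\frac32\lambda$ on loaded arcs and box arcs. For a guard, $(\nabla z)_{\bar e}=-(\nabla z)_e\ge-r_e$, so (4) gives $x_{\bar e}(\nabla z)_{\bar e}\ge-\lambda/12$. By (5),
$$\sum_{e\text{ box}}\tau x_e\le\langle\beta,z\rangle+\tfrac32\lambda M+\lambda\le18\lambda M .$$
Since $\varphi(2\xi)-\varphi(\xi)\le\xi$, a doubling adds at most $18M$ to $\Phi$.

Including the creation of arcs, at most $19ML$ is ever added to $\Phi$. Thus all flows are polynomial, and the data meet the requirements of (T1)–(T3). By Lemmas 8 and 9 there are $Mm^{o(1)}$ Steps. Hence there are $Mm^{o(1)}<m^2$ insertions.

A guard that is retired has $\xi=p_{\bar e}x_{\bar e}/\lambda\ge\theta/24$. Its retirement removes $\varphi(\xi)\ge\xi/2\ge\theta/48$ from $\Phi$. The number of arcs loaded through retirements is therefore at most
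$$B^2\cdot\frac{48\cdot19ML}{\theta}\le\frac M4 .$$

By Lemma 5 with $K=N$, each pricing loads at most $mRL/N$ arcs. Since $B^3R^2\le N$, all rounds together load $O(L^3m/R)$ arcs in this way. The same bound covers $H$, the guards, the box arcs and the light arcs. So at most $3M/4$ arcs are created, and regularity never fails.

The data structures take time $Mm^{o(1)}$, and the light arcs are handled by Lemma 7. For pricing we use Lemma 6 with $k=\Theta((B^3R)^{1/\varepsilon})$. The definition of $\rho$ gives
$$B^3R^2k=\Theta\big(R^{\,8+10/\varepsilon+3/\varepsilon^2}\big)=\Theta(N).$$
Computing the displacements and pricing, over all rounds, thus takes time
$$m^{o(1)}B^3\Big(n+\frac m{k^\varepsilon}+\frac{kmR}N\Big)=\frac{m^{1+o(1)}}R .\qquad∎$$

**Lemma 11.** *Let $y^*$ violate no arc loaded in the epoch, and suppose that $\|y^*\|_\infty\le Y$ and $\langle\beta,y^*\rangle\ge\mathrm{OPT}$. If (3) holds for $(y,\lambda)$, then it holds for $(y^+,\lambda/2)$.*

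*Proof.* Put $z^*=y^*-y$, $z^*_o=0$ and $s^*_e=s_e(y^*)$. Consider one of the last $T$ rounds, with displacement $z$. By (5),
$$\langle\beta,z^*-z\rangle\le\lambda+\sum_ex_e\big(\sigma_e(z)-\sigma_e(z^*)\big).$$
We bound the terms of the sum as follows.

- On loaded arcs and box arcs we have $\sigma_e(z^*)\ge0$, because $\tau=\tau_{\max}$. By (2), each such term is at most $\frac32\lambda$.
- For $e\in H$, (2) gives the sharper bound $\frac32\lambda-\frac12\lambda s^*_e/s_e(y+z)$.
- For a guard, active or retired, $\sigma_{\bar e}(z)-\sigma_{\bar e}(z^*)=s^*_e-s_e(y+z)\le s^*_e$. By (4) and (3), the guards contribute at most $\lambda M$ in total.

Therefore
$$\langle\beta,z^*-z\rangle+\frac\lambda2\sum_{e\in H}\frac{s^*_e}{s_e(y+z)}\le3\lambda M. \tag{6}$$
The left side is convex in $z$, so (6) also holds for $\bar z$.

Now $y^*-y^+=\frac18z^*+\frac78(z^*-\bar z)$, and $s_e(y^+)\ge\frac78s_e(y+\bar z)$ for $e\in H$. Multiplying (6) by $\frac78$ and using $\langle\beta,z^*\rangle\le8\lambda M$, we obtain
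$$\langle\beta,y^*-y^+\rangle+\frac{49}{128}\lambda\sum_{e\in H}\frac{s^*_e}{s_e(y^+)}\le\lambda M+\frac{21}8\lambda M\le4\lambda M .$$
Both terms on the left are nonnegative, since $y^+$ is feasible by Lemma 9. So the first term is at most $8(\lambda/2)M$, and the sum is at most $12M$. ∎

### E. Proof of Theorem 1

Start with $y_v=-3Yi$ on layer $i$, and with $\lambda=2U(3d+1)Y$. Then $r_e=c_e+3Y$. Every $y^*$ with $\|y^*\|_\infty\le Y$ satisfies $s_e(y^*)\le r_e$ and $\langle\beta,y^*-y\rangle\le\lambda$, so (3) holds. There are $O(\log m)$ epochs.

We verify the assumptions of Section C by induction. In one epoch, $\|y\|_\infty+Y$ grows by a factor of at most $3$, and by Lemma 9 the slacks shrink by a factor of at most $16$. Both therefore remain within polynomial bounds. All displacements are multiples of an inverse polynomial power of two, and $y$ is the initial potential plus $7/(8T)$ times a sum of displacements. So its denominator is polynomial. The third assumption follows from Lemma 11, applied to the potential (1) with $X=E$.

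Now let $X$ be the set of all arcs ever loaded. It has $O(M\log m)$ arcs, and it carries a feasible flow because it contains $H$. Take $y^*$ from (1) for this $X$. It satisfies the hypotheses of Lemma 11 in every epoch. Hence the final $y$ and $\lambda$ satisfy
$$0\le\mathrm{OPT}(X)-\mathrm{OPT}\le\langle\beta,y^*-y\rangle\le8\lambda M<1 .$$
Both optima are integers, so they are equal. We compute an optimal flow on $X$ by (T3) and decompose it into at most $|X|$ paths of length $d$.

The sample is drawn in time $m^{1+o(1)}/R$ by generating the gaps between sampled arcs. By Lemma 10, the total time is $m^{1+o(1)}/R=N^{d+1-\rho(\varepsilon)+o(1)}$. There are polynomially many calls to randomized subroutines, so after amplification they all succeed with high probability. ∎

### F. Proof of Theorem 2

We first solve the following *test*. Given integer matrices $A$ of size $k\times k$ and $P,Q$ of size $k\times k^{d-1}$, decide whether $P_{aj}+A_{ab}+Q_{bj}<0$ for some $a,b,j$. By moving constants into $A$, we may assume that $0\le P,Q<2^h$, with $h=O(\log k)$.

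Build a digraph with a root, $k$ left chains and $k$ right chains. Each chain has levels $t=0,\dots,h-1$, and each level has two vertices, marked $0$ and $1$. Include all arcs of the following four kinds:

- from the root to the first level of each left chain;
- from each level of a chain to the next one;
- from the last level of left chain $a$ to the first level of right chain $b$;
- from the last level of each right chain to the root.

Entering a vertex marked $1$ on level $t$ costs $2^t$. An arc of the third kind costs an additional $A_{ab}$. There are no other costs. The digraph has $N'=4kh+1$ vertices.

Let $Z_j$ contain the root, the vertices spelling $P_{aj}$ in binary in each left chain $a$, and those spelling $Q_{bj}$ in each right chain $b$. The costs of the simple cycles inside $Z_j$ are exactly the numbers $P_{aj}+A_{ab}+Q_{bj}$.

Identify the vertices with $[N']$, and the indices $j$ with distinct points of $[N']^{d-1}$. Let $\mu=\nu$ be the indicator function of $\{(v,j):v\in Z_j\}$. Put $\Omega=1+(N')^d\max|A_{ab}|$. Let $\Delta_1$ be zero on the diagonal, the arc cost on arcs, and $\Omega$ elsewhere. For $i\ge2$, let $\Delta_i$ be zero on the diagonal and $\Omega$ elsewhere.

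Some optimal plan is a permutation of the support. A permutation that pays $\Omega$ has positive cost, and any other consists of fixed points and cycles inside the sets $Z_j$. So the optimum is negative exactly when the test is positive. Adding a constant to $\Delta_1$ makes the costs nonnegative and shifts the optimum by a known amount. The test thus takes time $k^{d+1-\varepsilon+o(1)}$.

To compute a product $A\star Q$ of size $N\times N^{d-1}$, we run a binary search on all its entries at once, as in [17]. Each of the $O(\log N)$ steps must find, for a given $P$, all pairs $(a,j)$ with $P_{aj}+(A\star Q)_{aj}<0$.

Put $k=\lceil N^{1/(d+2)}\rceil$, and cut the ranges of $a$, $b$ and $j$ into pieces of sizes $k$, $k$ and $k^{d-1}$. Test the $O((N/k)^{d+1})$ triples of pieces in turn. After a positive test, search that triple exhaustively, record the pairs found, and raise their entries $P_{aj}$ so that they never occur again. At most $N^d$ tests are positive. The total time is
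$$N^{o(1)}\big(N^{d+1}/k^\varepsilon+N^dk^{d+1}\big)=N^{d+1-\varepsilon/(d+2)+o(1)}.$$
The equivalence now follows from Theorem 1. ∎

## References

1. M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. NIPS 2013.
2. J. Solomon et al. Convolutional Wasserstein distances. *ACM Trans. Graph.* 34, 2015.
3. G. Auricchio, F. Bassetti, S. Gualandi, M. Veneroni. Computing Kantorovich-Wasserstein distances on $d$-dimensional histograms using $(d+1)$-partite graphs. NeurIPS 2018. arXiv:1805.07416.
4. L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. FOCS 2022.
5. J. van den Brand et al. A deterministic almost-linear time algorithm for minimum-cost flow. FOCS 2023.
6. P. M. Jacobs, J. M. Phillips. Optimizing computational-statistical runtime for Wasserstein distance estimation. arXiv:2605.20122, 2026.
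7. H. Ling, K. Okada. An efficient Earth Mover's Distance algorithm for robust histogram comparison. *IEEE TPAMI* 29, 2007.
8. B. Schmitzer. A sparse multiscale algorithm for dense optimal transport. *J. Math. Imaging Vision* 56, 2016.
9. deblais: a network simplex for exact optimal transport in linear memory. arXiv:2612.10976, 2026.
10. K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42, 1995.
11. D. R. Karger, P. N. Klein, R. E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. *J. ACM* 42, 1995.
12. S. Assadi. A simple $(1-\varepsilon)$-approximation semi-streaming algorithm for maximum (weighted) matching. SOSA 2024.
13. O. du Merle, D. Villeneuve, J. Desrosiers, P. Hansen. Stabilized column generation. *Discrete Math.* 194, 1999.
14. J. van den Brand, Y. P. Liu, A. Sidford. Dynamic maxflow via dynamic interior point methods. STOC 2023.
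15. L. Chen, R. Kyng, Y. P. Liu, S. Meierhans, M. Probst Gutenberg. Almost-linear time algorithms for incremental graphs: cycle detection, SCCs, $s$-$t$ shortest path, and minimum-cost flow. STOC 2024. Full version arXiv:2311.18295.
16. L. Beretta, V. Cohen-Addad, R. Jayaram, E. Waingarten. Approximating high-dimensional Earth Mover's Distance as fast as closest pair. FOCS 2025.
17. V. Vassilevska Williams, R. Williams. Subcubic equivalences between path, matrix, and triangle problems. *J. ACM* 65, 2018.
18. R. Duan, H. Wu, R. Zhou. Faster matrix multiplication via asymmetric hashing. FOCS 2023.
19. J. Matoušek. Computing dominances in $E^n$. *Inform. Process. Lett.* 38, 1991.
20. S. Chi, R. Duan, T. Xie, T. Zhang. Faster min-plus product for monotone instances. STOC 2022.
21. J. Alman, V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. Preprint, 2026.
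22. A. Bernstein, J. van den Brand, M. Probst Gutenberg, D. Nanongkai, T. Saranurak, A. Sidford, H. Sun. Fully-dynamic graph sparsifiers against an adaptive adversary. ICALP 2022.
23. A. Bernstein, D. Nanongkai, C. Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. FOCS 2022.
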